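# A dichotomy for stochastic shortest path problems with associative criteria

Claude

*Autonomous unpublished manuscript*

**Abstract** We study stochastic shortest path problems in which costs are combined by a fixed associative operator and the expected result is minimized. The operator is semialgebraic and nondecreasing, its unit is the least cost, and every policy reaches the target. Continuity and commutativity are not assumed. We find a decidable algebraic condition which divides these operators into two classes. If it holds, optimal policies need only polynomial memory, and the optimal value is given by a linear program of polynomial size, solvable in polynomial time when the operator is piecewise rational. If it fails, the memory is unbounded on graphs with four nodes, and the problem is PSPACE-hard on acyclic graphs. A continuous operator on an interval satisfies the condition exactly when it is the maximum below some level and bi-affine above that level. For every other such operator the problem is EXPTIME-hard.

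**Keywords:** shortest path problem; Markov decision process; associative criterion; invariant imbedding method; semialgebraic monoid; complexity dichotomy

## 1. Introduction

In a stochastic shortest path problem with an associative criterion, a controller steers a random path to a target node. The costs $Y_1,\dots,Y_\tau$ met on the way are combined by an associative operator $\circ$, and the expectation of $Y_1\circ\cdots\circ Y_\tau$ is to be minimized.

For addition, the problem has a stationary optimal policy and can be solved by linear programming; see Eaton and Zadeh [10] and Bertsekas and Tsitsiklis [5]. Multiplication leads to the risk-sensitive models of Howard and Matheson [14] and Denardo and Rothblum [8], which are also solved on the original state space.

Other operators entered dynamic programming through the fuzzy decision processes of Bellman and Zadeh [3]. Iwamoto and Fujita [15] treated these by invariant imbedding, that is, by adding the accumulated cost to the state. Maruyama [18] used this method for deterministic associative paths. Ohtsubo [20] extended it to stochastic paths, established an optimality equation with value and policy iteration, and listed seven families of operators. The imbedded parameter, however, may take exponentially or infinitely many values. This leaves a basic question: for which operators can it be compressed, so that the problem can be solved efficiently?

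Two kinds of partial answer are known. Marthe, Garivier and Vernade [17] showed that the only continuous functionals of a total reward which a Bellman recursion optimizes exactly are essentially the linear and exponential utilities, in line with a classical theorem of Pfanzagl [21]. This limits one algorithm and gives no lower bound for others. On the other hand, Haase and Kiefer [13] proved PSPACE- and EXPTIME-hardness for probabilities of budget constraints, and Piribauer, Sankur and Baier [22] did so for variance-penalized costs. These results concern particular criteria whose parameters belong to the input.

In this paper we answer the question for fixed operators that are semialgebraic and nondecreasing, with the least cost as unit, assuming that all policies reach the target. Call two accumulated costs equivalent if they induce the same preferences among lotteries of future costs. Call $\circ$ *reducible* if, for some $N$, the costs $x\circ y^N$ and $x\circ y^{N+1}$ are equivalent for all $x,y$. We prove the following.

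- Reducibility is decidable. It is equivalent to polynomial memory of optimal policies, and also to any memory bound in terms of the numbers of states, actions and costs (Theorem 3.1).
- A reducible operator gives a linear program of polynomial size, and a polynomial time algorithm if the operator is piecewise rational (Theorem 4.1).
- Every other operator gives a PSPACE-hard problem on acyclic graphs (Theorem 5.1).
- The reducible continuous operators on an interval form an explicit family. Every other continuous operator on an interval gives an EXPTIME-hard problem (Theorems 6.1 and 6.2).

The last statement identifies the continuous operators solvable in polynomial time without any unproved hypothesis. In the complexity statements, costs lie in a fixed number field depending on the operator. The lower bounds concern exact or exponentially accurate solutions, not coarse approximations.

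The main step is a structure theorem for monoids on the line. Either every product is equivalent to a subproduct of bounded length, or there are arbitrarily long products which depend smoothly on each factor and can be written down with polynomially many bits. Section 2 fixes the notation and Section 3 proves this theorem. Section 4 gives the linear program, Section 5 the general lower bound, and Section 6 the continuous case. Section 7 contains examples, including all those of [20].

## 2. Notations and formulation

Throughout, $B\subset\mathbb R$ and $\circ:B\times B\to B$ satisfy the following conditions.

(A1) The operator is associative and has a unit $e\in B$.

(A2) We have $e=\min B$, and $x\circ y$ is nondecreasing in each variable.

(A3) The graph of $\circ$ is semialgebraic, with real algebraic coefficients.

It follows that $x\circ y\ge\max(x,y)$. This inequality is the order condition of [20]; the stronger condition (A2) holds in all examples there. We write $y^n$ for the $n$-fold product, with $y^0=e$. The operator is *piecewise rational* if $B\times B$ splits into finitely many semialgebraic sets, on each of which $\circ$ is a rational function with algebraic coefficients.

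An *instance* consists of a finite state space $S$ with a target $K$, a finite action space $A$, a finite cost space $E\subset B$, and probabilities $p^a(j,y|i)$ of moving from $i$ to $j$ at cost $y$ under action $a$. Policies may be randomized and depend on the history. We assume that the hitting time $\tau$ of $K$ is almost surely finite under every policy. Put
$$Z=Y_1\circ\cdots\circ Y_\tau,\qquad F^*(i,\lambda)=\inf_\pi \mathbb E_i^\pi[\lambda\circ Z],$$
$$d_\lambda(z)=\lambda\circ z-\lambda,\qquad G(i,\lambda)=F^*(i,\lambda)-\lambda\in[0,\infty].$$
Then $G$ is the value of a total cost problem with nonnegative one-step costs $d_\lambda(y)$ and finitely many actions. Hence (see [4]) $G(K,\lambda)=0$ and
$$G(i,\lambda)=\min_{a\in A}\sum_{j,y}p^a(j,y|i)\{d_\lambda(y)+G(j,\lambda\circ y)\}\qquad(i\ne K).\tag{2.1}$$
Moreover, the value iterates $G_n$ starting from zero increase to $G$, and a policy which always takes a minimizing action is optimal.

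A policy has *$m$ memory states* if its action is determined by the current state and the state of an $m$-state deterministic automaton reading the history. Optimality of such a policy refers to the initial parameter $e$.

For a real number field $\mathbb F$, let $\mathrm{SSP}(\circ,\mathbb F)$ be the following problem. Given an instance with rational probabilities and costs in $\mathbb F$, a state $i$ and a rational $\theta$, decide whether $F^*(i,e)\le\theta$. Numbers are written in binary.

Write $\lambda\sim\mu$, and say that $\lambda$ and $\mu$ are *equivalent*, if $d_\mu=\alpha d_\lambda$ on $B$ for some $\alpha>0$. Associativity gives $d_{\lambda\circ y}(z)=d_\lambda(y\circ z)-d_\lambda(y)$. Therefore
$$d_\mu=\alpha d_\lambda\quad\Longrightarrow\quad d_{\mu\circ y}=\alpha d_{\lambda\circ y},\quad G(i,\mu)=\alpha G(i,\lambda),\quad G_n(i,\mu)=\alpha G_n(i,\lambda).\tag{2.2}$$
In particular, equivalence is preserved by multiplication on the right.

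**Definition 2.1.** The operator is *reducible* if there is $N$ such that $x\circ y^N\sim x\circ y^{N+1}$ for all $x,y\in B$.

We use standard semialgebraic geometry [1, 6, 9] and fix the following objects, all defined over the algebraic numbers.

*Pieces.* The relation $\sim$ is semialgebraic, so its classes are the fibres of a semialgebraic function. Hence $B$ splits into finitely many points and open intervals, called pieces, on each of which this function is constant or injective. A piece containing two inequivalent points is *sensitive*. Its points are then pairwise inequivalent.

*Cells.* Take a cylindrical decomposition of $B\times B$ into points, vertical segments, graphs of constant or strictly monotone analytic functions, and open bands between such graphs. Horizontal and vertical sections of cells are convex. After refinement, $\circ$ is analytic on each open cell and on each horizontal or vertical segment, and each partial derivative along such a cell is identically zero or everywhere positive.

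Let $\Omega$ be the union of the open cells on which both partial derivatives are positive. Two facts are immediate.

(C1) On $\Omega$ we have $x\circ y>\max(x,y)$.

(C2) A cell lies in $\Omega$ if $\circ$ is nonconstant on one of its horizontal sections and on one of its vertical sections.

Let $\mathbb F_0$ be the field generated by $e$, by $\max B$ if it exists, by the heights of the horizontal cells, and by the coefficients of $\circ$ if it is piecewise rational. It is a real number field.

*Effectivity.* We use the following consequence of quantifier elimination [1].

(E) A fixed semialgebraic function, evaluated at algebraic numbers of bounded degree, has an algebraic value of bounded degree which is computable in polynomial time. A nonzero value has modulus between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.

Here poly denotes a polynomial in the input size. Fact (E) applies in particular to derivatives, local bounds on derivatives, distances to the boundary of a cell, and semialgebraic choice functions.

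## 3. Reducibility and the memory of optimal policies

We begin with a growth estimate.

**Lemma 3.1.** *For each $t\in B$ there is $C$ such that $1+(\lambda\circ t)-e\le C(1+\lambda-e)$ for all $\lambda\in B$.*

*Proof.* By monotonicity it suffices to consider unbounded $B$ and $\lambda\to\infty$. Then $\lambda\circ t$ is asymptotic to a constant times $\lambda^r$ with $r\ge1$, so $\lambda\circ t^n$ has exponent $r^n$. The functions $\lambda\mapsto\lambda\circ y$ satisfy nonzero polynomial equations of degree bounded independently of $y$. Their exponents are therefore bounded, and $r=1$. □

A *subproduct* of $w_1\circ\cdots\circ w_m$ is obtained by deleting factors. The next lemma passes from powers of one element to arbitrary products.

**Lemma 3.2.** *If $\circ$ is reducible, there is $N$ such that every product is equivalent to one of its subproducts with at most $N$ factors.*

*Proof.* Suppose not. Taking shortest equivalent subproducts, we obtain arbitrarily long products $w_1\circ\cdots\circ w_m$ which are equivalent to no proper subproduct. Put
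$$\lambda_i=w_1\circ\cdots\circ w_i,\qquad y_{ij}=w_{i+1}\circ\cdots\circ w_j\quad(i<j).$$
No block of factors can be deleted. Thus, using (2.2),
$$\lambda_i\not\sim\lambda_j,\qquad y_{ij}<y_{ik},\qquad y_{jk}<y_{ik}\qquad(i<j<k).$$

Colour the triple $i<j<k$ by the piece of $\lambda_i$, the cells of $(\lambda_i,y_{ij})$ and $(y_{ij},y_{jk})$, and the truth value of $y_{ij}<y_{jk}$. For any $L\ge3$, Ramsey's theorem gives a homogeneous set of size $L+3$ when $m$ is large. Discard its two largest indices and rename the others $0,\dots,L$.

The points $\lambda_0,\dots,\lambda_L$ lie in one sensitive piece. The points $(\lambda_0,y_{0j})$ lie in one cell, so $b\mapsto\lambda_0\circ b$ is strictly increasing on $[y_{01},y_{0L}]$, with values in $[\lambda_1,\lambda_L]$. Hence
$$\lambda_0\circ b\not\sim\lambda_0\circ b'\quad\text{for distinct }b,b'\in[y_{01},y_{0L}].\tag{3.1}$$
Let $\Sigma$ be the common cell of the points $(y_{ij},y_{jk})$. It contains $(y_{01},y_{12})$ and $(y_{01},y_{13})$, and also $(y_{02},y_{23})$ and $(y_{12},y_{23})$. By (C2), $\Sigma\subset\Omega$.

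*Case 1: $y_{ij}\ge y_{jk}$ throughout.* Let $t=y_{L-1,L}$ and $b_k=y_{01}\circ t^k$. Since $t\le y_{j,j+1}$ for all $j<L$, we have
$$y_{L-2,L-1}\le y_{01}\le b_k\le y_{0,k+1}\qquad(k\le L-1).$$
The section of $\Sigma$ at height $t$ contains $[y_{L-2,L-1},y_{0,L-1}]$, and therefore $b_{L-2}$. By (C1), $b_{L-2}<b_{L-1}$. Now (3.1) gives $\lambda_1\circ t^{L-2}\not\sim\lambda_1\circ t^{L-1}$.

*Case 2: $y_{ij}<y_{jk}$ throughout.* Let $t=y_{01}$ and $b_k=t^k\circ y_{12}$. Comparing factor by factor gives
$$y_{12}\le b_{L-2}\le y_{12}\circ y_{23}\circ\cdots\circ y_{L-1,L}=y_{1L}.$$
The vertical section of $\Sigma$ at $t$ contains $[y_{12},y_{1L}]$. By (C1), $y_{01}<b_{L-2}<b_{L-1}\le y_{0L}$. Now (3.1) and (2.2) give $\lambda_0\circ t^{L-2}\not\sim\lambda_0\circ t^{L-1}$.

Since $L$ is arbitrary, either case contradicts reducibility. □

A *germ* is a point $\omega\in[e,\infty]$ together with a side. Its neighbourhoods are the open intervals on that side with endpoint $\omega$. Put $\xi(\lambda)=|\lambda-\omega|$, or $\xi(\lambda)=1/\lambda$ if $\omega=\infty$.

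A germ is *slow* if it has a neighbourhood $J\subset B$ of pairwise inequivalent points, and there is $D>1$, such that every $\lambda\in J$ close to $\omega$ admits $y$ with
$$(\lambda,y)\in\Omega,\qquad\lambda\circ y\in J,\qquad D^{-1}<\xi(\lambda\circ y)/\xi(\lambda)<D.\tag{3.2}$$
The upper and lower bounds will keep the number of bits under control in Section 5.

**Lemma 3.3.** *If $\circ$ is not reducible, it has a slow germ.*

*Proof.* Call a finite sequence $\mu_0<\dots<\mu_n$ in one sensitive piece a *ladder* if, for some $t$, we have $(\mu_k,t)\in\Omega$ and $\mu_{k+1}=\mu_k\circ t$ for $k<n$.

*Step 1: there are arbitrarily long ladders.* Given $L$, choose $x,t$ such that $\lambda_k=x\circ t^k$ satisfies $\lambda_L\not\sim\lambda_{L+1}$. By (2.2), $\lambda_k\not\sim\lambda_{k+1}$ for all $k\le L$, so these terms strictly increase.

Let $n_0$ be the number of cells. For $k\le L-n_0-1$, record the piece of $\lambda_k$ and the cells of $(\lambda_k,t^q)$ for $1\le q\le n_0+1$. By convexity, this record changes a number of times bounded independently of $L$. For large $L$ it is therefore constant on a long run of indices. Two exponents $q<q'$ have the same cell on this run, and that cell lies in $\Omega$ by (C2). Every $q$th term of the run gives a ladder with step $t^q$.

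*Step 2: localization.* The part of a ladder inside an interval is a ladder. By compactness of $[e,\infty]$, some germ has arbitrarily long ladders in each of its neighbourhoods. Choose a neighbourhood $J$ inside one piece, with $0<\xi<1$ on $J$. This piece is sensitive. Define
$$\varphi(\lambda)=\inf\left\{\max\left(\frac{\xi(\lambda\circ y)}{\xi(\lambda)},\frac{\xi(\lambda)}{\xi(\lambda\circ y)}\right):(\lambda,y)\in\Omega,\ \lambda\circ y\in J\right\}.$$
This function is semialgebraic, and it is finite at points arbitrarily close to $\omega$. So it is finite near $\omega$. If it is bounded there, the germ is slow. Otherwise $\varphi\ge\xi^{-r}$ near $\omega$ for some $r\in(0,1)$. We exclude this possibility.

*Step 3.* Take a long ladder with step $t$ very close to $\omega$. List the numbers $-\log\xi(\mu_k)$ in increasing order as $u_0<u_1<\cdots$. The bound on $\varphi$ gives $u_{k+1}\ge(1+r)u_k$, on whichever side of $\omega$ the ladder lies.

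For every $y\in B$, the graph of $\xi(\lambda)\mapsto\xi(\lambda\circ y)$, where $\lambda,\lambda\circ y\in J$, lies in the zero set of a nonzero polynomial of degree at most $\Delta$. Here $\Delta$ is independent of $y$. Fix $q$ with $r(1+r)^{q-1}\ge\Delta+1$, and take $y=t^q$. After exchanging the variables if necessary, all points $(\exp(-u_k),\exp(-u_{k+q}))$ are zeros of one such polynomial.

At each zero, the two largest monomials have moduli within a factor $(\Delta+1)^2$. If the ladder is long enough, two indices $k<k'$ have the same pair of monomials. Taking logarithms and subtracting eliminates their coefficients:
$$|a(u_{k'}-u_k)+b(u_{k'+q}-u_{k+q})|\le4\log(\Delta+1),\tag{3.3}$$
where $a,b$ are integers of modulus at most $\Delta$, not both zero. But
$$ru_0\le u_{k'}-u_k\le u_{k'},\qquad u_{k'+q}-u_{k+q}\ge r(1+r)^{q-1}u_{k'}\ge(\Delta+1)u_{k'}.$$
So the left side of (3.3) is at least $ru_0$. This is impossible when the ladder is close enough to $\omega$. □

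At a slow germ, if $\xi(\lambda_0)$ is at most a small constant times $D^{-n}$, we can apply (3.2) $n$ times. This gives a *chain*
$$(\lambda_{k-1},y_k)\in\Omega,\qquad\lambda_k=\lambda_{k-1}\circ y_k\in J\qquad(1\le k\le n).$$
The function
$$\Pi(v_1,\dots,v_n)=\lambda_0\circ v_1\circ\cdots\circ v_n$$
is analytic near $(y_1,\dots,y_n)$. Its partial derivatives $Q_1,\dots,Q_n$ at that point are positive.

We can now prove the structure theorem.

**Theorem 3.1.** *Under (A1)–(A3), the following are equivalent.*

(a) *The operator is reducible.*

(b) *For some $N$, every product is equivalent to one of its subproducts with at most $N$ factors.*

(c) *For some $N$, every instance has an optimal policy with at most $(|E|+1)^N$ memory states.*

(d) *The memory needed by optimal policies is bounded on instances with four states, two actions and at most four costs.*

(e) *There is no slow germ.*

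*Given a formula for $\circ$, one can decide whether these conditions hold.*

*Proof.* Lemmas 3.2 and 3.3 give (a)⇒(b) and (e)⇒(a).

(b)⇒(e). Given a slow germ, take a chain of length $n$ and let $v_k\in\{y_k,\ y_k+\eta2^k/Q_k\}$. For small $\eta>0$, the $2^n$ values of $\Pi$ are distinct points of $J$, so they are pairwise inequivalent. They are products of at most $2n+1$ different elements. Condition (b) allows at most $(2n+2)^N$ classes of such products, a contradiction for large $n$.

(b)⇒(c). Let $M$ be the set of products of at most $N$ elements of $E$. For $m\in M$ and $y\in E$, choose $\nu(m,y)\in M$ and $\alpha(m,y)>0$ with
$$d_{m\circ y}=\alpha(m,y)\,d_{\nu(m,y)}.\tag{3.4}$$
Consider the automaton which starts at $e$ and moves from $m$ to $\nu(m,y)$ on reading $y$. By (2.2), its state is always equivalent to the accumulated cost. Again by (2.2), the minimizing actions in (2.1) depend on $\lambda$ only through its class. This proves (c), and (c)⇒(d) is clear.

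(d)⇒(a). Suppose that $\circ$ is not reducible, and fix $n\ge1$. Choose $\lambda_k=x\circ t^k$ with $\lambda_k\not\sim\lambda_{k+1}$ for $k\le2n$. Then $d_{\lambda_k}(t)>0$ for these $k$. For some $z$, the ratios $r_k=d_{\lambda_k}(z)/d_{\lambda_k}(t)$ satisfy $r_n\ne r_{n+1}$. Choose $\rho$ strictly between $r_n$ and $r_{n+1}$ and different from $r_0,\dots,r_{2n}$.

Let state 1 move to state 2 at cost $x$. State 2 returns to itself at cost $t$ with a small positive probability, and otherwise moves to state 3 at cost $e$. In state 3 both actions lead to the target. The first costs $z$ with probability $1/(1+\rho)$, the second costs $t$ with probability $\rho/(1+\rho)$, and otherwise the cost is $e$. By Lemma 3.1, all values are finite if the return probability is small enough.

After $k\le2n$ returns, an optimal policy must take the first action if $r_k<\rho$ and the second if $r_k>\rho$. The set $\{\lambda:d_\lambda(z)<\rho\,d_\lambda(t)\}$ has a number of components bounded independently of $z,t,\rho$. So these actions change at most $C$ times, where $C$ depends only on $\circ$.

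If the policy has $m\le n$ memory states, its actions are periodic for $k\ge n$, with period at most $m$. The change between $n$ and $n+1$ then occurs at least $n/m$ times up to $2n$. Hence $m\ge n/C$, and (d) fails.

Finally, the cells are computable, and the existence of a slow germ is a first-order sentence over the real field. It is therefore decidable. □

## 4. Linear programming method

Let $\circ$ be reducible, and take $M,\nu,\alpha$ from (3.4). For a function $V$ on $S\times M$ and $i\ne K$, put
$$T^aV(i,m)=\sum_{j,y}p^a(j,y|i)\{d_m(y)+\alpha(m,y)V(j,\nu(m,y))\}.$$
By (2.2), the restrictions of $G_n$ to $S\times M$ satisfy $G_{n+1}=\min_aT^aG_n$. The zero sets of the $G_n$ decrease, and each determines the next. Thus the zero set $O$ of $G$ on $S\times M$ is found by at most $|S||M|$ rounds of a graph computation.

**Theorem 4.1.** *Let $\circ$ be reducible. Then $F^*(i,e)-e$ is the optimal value, possibly infinite, of the linear program*
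$$\text{maximize }V(i,e)\quad\text{subject to}\quad V\ge0,\quad V=0\text{ on }O,\quad V\le T^aV\text{ off }O\quad(a\in A).\tag{4.1}$$
*This program has at most $|S|(|E|+1)^N$ variables. If $\circ$ is also piecewise rational, then $\mathrm{SSP}(\circ,\mathbb F)$ is solvable in polynomial time for every real number field $\mathbb F\supset\mathbb F_0$.*

*Proof.* Each $G_n$ is feasible, so the optimal value is at least $G(i,e)$.

For the converse, fix minimizing actions and write the corresponding operator as $V\mapsto c+PV$, where $c\ge0$ and $P\ge0$, with zero rows at the target. The resulting policy is optimal, so $G=\sum_{k\ge0}P^kc$. The set on which $G$ is finite is closed under $P$, and $P^nG\to0$ on it. On this set a feasible $V$ is at most a constant multiple of $G$, because it vanishes on $O$. Hence, on this set,
$$V\le\sum_{k<n}P^kc+P^nV\longrightarrow G.$$
This proves the first assertion.

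In the piecewise rational case, the elements of $M$ and the numbers $d_m(y)$ lie in $\mathbb F$ and have polynomial size. Equivalence can be tested in polynomial time by (E), which gives $\nu$. If $d_{\nu(m,y)}$ vanishes identically, take $\alpha(m,y)=1$. Otherwise
$$\alpha(m,y)=d_{m\circ y}(z)/d_{\nu(m,y)}(z)\in\mathbb F,$$
where $z$ is $\max B$ or a rational close enough to $\sup B$, of polynomial size by (E). Linear programs over a fixed real number field are solvable in polynomial time [2]. □

## 5. Hardness of the remaining operators

An *integer model* is an instance with nonnegative integer weights in place of costs. Its total weight $W$ is their ordinary sum. We use two kinds.

- In a *layered* model, every transition advances one layer, and $\tau$ is constant.
- In a *geometric* model, $\tau$ is a constant plus the waiting time for a coin of bias $\varepsilon$. This coin is tossed independently of everything else.

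Part (i) of the next lemma is observed in [13]. Part (ii) combines a theorem of Goldwasser, Kalai and Rothblum [12] with two familiar devices: storing data in the digits of a counter (cf. [11]) and checking claims at random (cf. [7]).

**Lemma 5.1.** *For an integer model and an integer $T\ge2$, let $v=\sup_\pi\mathbb P^\pi(W=T)$.*

(i) *For layered models with $n$ steps, it is PSPACE-hard to distinguish $v=1$ from $v\le1-2^{-n}$.*

(ii) *For geometric models, it is EXPTIME-hard to distinguish $v\ge1-\varepsilon/16$ from $v\le1-\varepsilon/8$.*

*Proof.* (i) Deciding $\exists x_1\forall x_2\cdots:\sum x_kw_k=T$, with $x_k\in\{0,1\}$, is PSPACE-complete [23]. Let the controller choose the existential variables and let fair coins choose the others.

(ii) By [12], every language in P has a public-coin interactive proof, with perfect completeness and soundness $1/2$, whose verifier uses logarithmic space and polynomial time. By padding, a language in EXPTIME is therefore recognized by a machine with existential and coin-tossing states, with these properties. It has $m=\mathrm{poly}$ binary tape cells, initially zero, and halts within $2^m$ steps. Its maximal acceptance probability is $1$ on positive inputs and at most $1/2$ on negative inputs.

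We keep the control state and head position $j$ in the state of the model. The tape is represented by the current total weight modulo $2^m$. In each round, the action consists of a claimed value $b$ of the scanned bit and an existential choice.

Put $\varepsilon=2^{-m-3}$. With probability $1-\varepsilon$, the machine step is executed as if the claim were true. If it writes $b'$, the weight is the nonnegative residue of $(b'-b)2^j$ modulo $2^m$. A halted machine idles.

With probability $\varepsilon$, an audit starts instead. Put $m'=3m+10$ and $T=2^{m'}-1$. For $k=0,\dots,m'-1$, the controller adds $0$ or $2^k$, except that at $k=j$ it must add $(1-b)2^j$. A last step adds $T+1$ if the machine has rejected and $0$ otherwise, and ends the process. The controller can reach $W=T$ exactly when the machine has not rejected, the weight before the audit is at most $T$, and its $j$th binary digit is $b$.

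On a positive input, honest optimal play fails only if there are more than $2^{2m+10}$ rounds. By Markov's inequality this has probability at most $\varepsilon/16$.

On a negative input, let $q$ be the probability that a false claim is ever made. The first false claim is audited with probability $\varepsilon$, so failure has probability at least $\varepsilon q$. With probability at least $7/8$ there is no audit in the first $2^m$ rounds. Given this event, a false claim or a rejection occurs with probability at least $1/2$. So failure also has probability at least $7/16-q$. The larger of these two bounds is at least $\varepsilon/8$. □

A general operator offers no test of equality. We therefore replace that test by a single convex corner. Write $h_+=\max(h,0)$.

**Lemma 5.2.** *From a model as in Lemma 5.1, one can construct in polynomial time a model of the same kind, an integer $R$, and rationals $\theta_0$ and $\gamma>0$ with the following properties. The mean $\mathbb E^\pi W$ is independent of $\pi$ and computable in polynomial time. The number*
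$$u=\sup_\pi\mathbb E^\pi(W-R)_+$$
*is at least $\theta_0+\gamma$ in the positive case and at most $\theta_0-\gamma$ in the negative case.*

*Proof.* Let $\gamma_0$ be the gap in Lemma 5.1 and $w_{\max}$ the largest weight. Choose a rational $p\in(0,1/3)$ with $3p\,\mathbb E\tau\le\gamma_0/4$, and an integer $H>\max(T,5w_{\max}/p)$.

Replace each outcome of weight $w$ by outcomes with the same successor and weights $w,H,2H,3H$. Give them conditional probabilities $1-3p,\ p+\epsilon_1,\ p+\epsilon_2,\ p+\epsilon_3$, where
$$\sum_i\epsilon_i=0,\qquad\sum_ii\epsilon_i=-(1-3p)\frac wH,\qquad\sum_ii^2\epsilon_i=-(1-3p)\frac{w^2}{H^2}.$$
The solution satisfies $|\epsilon_i|\le5w/H\le p$. Since $H>T$, the new value of $v$ lies between the old value minus $\gamma_0/4$ and the old value.

Conditionally on the past and on $\tau$, each weight now has mean $6pH$ and second moment $14pH^2$. Thus $\mathbb EW$ and $\mathbb EW^2$ are independent of the policy and easily computed.

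Put $\Psi(w)=w^2-w+\mathbf 1_{\{w=T\}}$. Its second differences $c_k$ equal $2$, except that $c_T=0$ and $c_{T\pm1}=3$. As $\Psi(0)=\Psi(1)=0$, we have $\Psi(w)=\sum_{k\ge1}c_k(w-k)_+$ for integers $w\ge0$.

Let $R=2^s+1\ge T+2$. Draw $\Theta$ uniformly from $\{1,\dots,R-1\}$, replacing the value $T$ by $T-1$ or $T+1$ with equal probability. Then $\mathbb P(\Theta=k)=c_k/2^{s+1}$, and
$$2^{s+1}\mathbb E(W-\Theta)_+=\mathbb P(W=T)+\mathbb EW^2-\mathbb EW-\epsilon,$$
$$0\le\epsilon\le\mathbb E[W^2;W>R]\le(3H)^3\,\mathbb E\tau^3/R.$$
A polynomial value of $s$ makes the last bound at most $\gamma_0/4$.

Finally, append $s+1$ uncontrolled steps which add $R-\Theta$. The first $s$ steps add random binary digits, while a flag records agreement with the digits of $R-T-1$. The last step adds $1$, or, if all digits agreed, $0$ or $2$ with equal probability. In the new model the excess over $R$ is $(W-\Theta)_+$ for the old $W$. The two cases are separated by at least $\gamma_0/2^{s+2}$. □

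We next extract a corner or a jump from the operator. Call $(\lambda,z)$ *regular* if it lies in an open cell or in a horizontal segment of the decomposition. For fixed $z$, this holds for all but finitely many $\lambda$.

Call $\lambda$ a *jump point* if some function $\mu\mapsto\mu\circ z$ is discontinuous at $\lambda$. Call it a *corner point* if there are regular $(\lambda,z_1)$ and $(\lambda,z_2)$ such that the functions $f_i(\mu)=d_\mu(z_i)$ satisfy $f_1f_2'-f_1'f_2\ne0$ at $\lambda$.

**Lemma 5.3.** *In an open interval of pairwise inequivalent points, all but finitely many points are jump points or corner points.*

*Proof.* Both sets are semialgebraic, so otherwise some subinterval contains neither kind of point. On it, all functions $\mu\mapsto d_\mu(z)$ are continuous. They do not all vanish, so some $f_1$ is positive on a smaller interval. For every $z_2$, the ratio $f_2/f_1$ is continuous there and has zero derivative outside a finite set. It is therefore constant. This makes all points of the smaller interval equivalent, a contradiction. □

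Let $\lambda^*$ be a corner point. Both $f_i(\lambda^*)$ are positive, since a zero of a smooth nonnegative function is also a zero of its derivative. Put
$$p_1=\frac{f_2(\lambda^*)}{f_1(\lambda^*)+f_2(\lambda^*)},\qquad p_2=1-p_1.$$
Consider a final state in which action $i$ leads to the target, at cost $z_i$ with probability $p_i$ and at cost $e$ otherwise. For accumulated cost $\mu$, its optimal value is $\Phi(\mu)=\min_i\{\mu+p_if_i(\mu)\}$. The two functions agree at $\lambda^*$ and have different slopes. Hence
$$\Phi(\lambda^*+h)=\Phi_0+\Phi_1h-\Gamma h_++O(h^2),\qquad\Gamma>0.\tag{5.1}$$

At a jump point we use a final state with the sure cost $z$. Then $\Phi(\mu)=\mu\circ z$ has one-sided limits at $\lambda^*$ satisfying
$$\Gamma=\Phi_+-\Phi_->0.\tag{5.2}$$

**Lemma 5.4.** *Suppose that $\circ$ is not reducible. In time polynomial in $n$, one can compute a chain of length $n$ with rational $\lambda_0$, and a final state with costs in $\mathbb F_0$ satisfying (5.1) or (5.2) at $\lambda^*=\lambda_n$. All data are algebraic of bounded degree.*

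*There is a computable $C=2^{\mathrm{poly}(n)}$ such that $\Gamma\ge1/C$ and $1/C\le Q_k\le C$, and such that $\Pi$ is analytic, with second derivatives bounded by $C$, within distance $1/C$ of $(y_1,\dots,y_n)$. In case (5.1), $|\Phi_1|\le C$ and the remainder is at most $Ch^2$ for $|h|\le1/C$.*

*Proof.* By Lemma 3.3 there is a slow germ. Its existence is a first-order statement, so we may take its data algebraic. By Lemma 5.3 and semialgebraicity, some neighbourhood of it consists of corner points, or some neighbourhood consists of jump points.

In the second case choose a semialgebraic function $\zeta$ such that $\mu\mapsto\mu\circ\zeta(\lambda)$ is discontinuous at $\lambda$. Each fixed cost has only finitely many discontinuities. So, after shrinking the neighbourhood, $\zeta$ is continuous and strictly monotone.

For $\lambda$ near the germ, the values $\lambda\circ y$ allowed by (3.2) form a nonempty open set. By semialgebraicity, this set contains an interval of length at least a fixed power of $\xi(\lambda)$. Start at a rational $\lambda_0$ with $\xi(\lambda_0)$ of order a small constant times $D^{-n}$. The whole chain then stays in the chosen neighbourhood and satisfies $\xi(\lambda_k)\ge2^{-O(n)}$. We can therefore choose every $\lambda_k$ rational with $O(n)$ bits, and compute $y_k$ from $\lambda_{k-1},\lambda_k$ by (E). In particular, the sizes do not grow from step to step.

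In the corner case, compute witnesses $z_1,z_2$ by (E). A witness is either the height of a horizontal cell, and so lies in $\mathbb F_0$, or it can be moved to a nearby rational of polynomial size.

In the jump case, change the last step. Choose a rational $z$ of polynomial size in the image under $\zeta$ of the allowed interval for $\lambda_n$, and put $\lambda_n=\zeta^{-1}(z)$.

By (E), the distances of the points $(\lambda_{k-1},y_k)$ to the boundaries of their cells, and the first derivatives of $\circ$ at these points, are at least $2^{-\mathrm{poly}(n)}$. First and second derivatives on suitable balls around them are at most $2^{\mathrm{poly}(n)}$. The chain rule, applied $n$ times, gives the bounds for $\Pi$. The bounds for $\Phi$ follow directly from (E). □

**Theorem 5.1.** *If $\circ$ is not reducible, then $\mathrm{SSP}(\circ,\mathbb F)$ is PSPACE-hard for every real number field $\mathbb F\supset\mathbb F_0$, even on acyclic instances.*

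*Proof.* Take a layered model from Lemma 5.2. Below, $C$ denotes computable bounds $2^{\mathrm{poly}}$ which do not depend on the small rational $\eta$.

*Corner case.* Let $n$ be the number of steps and apply Lemma 5.4. Add an initial step of cost $\lambda_0$, and replace the target by the final state. Replace a weight $w$ in layer $k$ by a rational cost within $\eta^2$ of
$$y_k+\eta(w-R/n)/Q_k.$$
For small $\eta$, distinct weights in a layer give distinct costs. So policies before the final state correspond to policies of the integer model. By Taylor's formula, the accumulated cost on reaching the final state is
$$\Lambda=\lambda^*+\eta(W-R)+O(C\eta^2).$$
Round $p_1,p_2$ to rationals with error at most $\eta^2$. Since $\mathbb EW$ does not depend on the policy, (5.1) shows that the optimal value is
$$\Phi_0+\Phi_1\eta(\mathbb EW-R)-\Gamma\eta u+O(C\eta^2).\tag{5.3}$$
Choose $\eta=2^{-\mathrm{poly}}$ so that the error is below $\Gamma\eta\gamma/4$. A rational approximation of the main terms of (5.3), with $\theta_0$ in place of $u$, is then a threshold separating the two cases.

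*Jump case.* Choose $s$ such that $2^s$ exceeds every possible value of $W$. Append $s$ steps which add an independent uniform integer $U\in\{0,\dots,2^s-1\}$. With $R'=R+2^s-1/2$, we have
$$\mathbb P(W+U>R')=2^{-s}\,\mathbb E(W-R)_+.$$
Apply Lemma 5.4 with the new number $n$ of steps, and now use costs within $\eta^2$ of $y_k-\eta(w-R'/n)/Q_k$. Then
$$\Lambda=\lambda^*-\eta(W+U-R')+O(C\eta^2).$$
For small $\eta$, we have $\Lambda<\lambda^*$ when $W+U>R'$, and $\Lambda>\lambda^*$ otherwise.

By (E), applied to the one-sided moduli of continuity of $\Phi$, we can choose $\eta=2^{-\mathrm{poly}}$ so that $\Phi(\Lambda)$ is within $\Gamma2^{-s}\gamma/4$ of the corresponding limit. The optimal value is then $\Phi_+-\Gamma2^{-s}u$, up to the same error. Again a rational threshold separates the two cases. □

## 6. Continuous operators

In this section $B$ is an interval and $\circ$ is continuous. We call $\circ$ *max-affine* if it is the maximum, or if there are $c\in B$ and $\beta\in\mathbb R$ such that
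$$x\circ y=\begin{cases}\max(x,y)&\text{if }\min(x,y)\le c,\\ x+y-c+\beta(x-c)(y-c)&\text{if }x,y\ge c.\end{cases}\tag{6.1}$$

We use the structure theorem of Mostert and Shields [19] in the form given by Ling [16]. If $\sup B\notin B$, adjoin it as an absorbing element; continuity is preserved because $x\circ y\ge\max(x,y)$. The theorem states that the non-idempotent elements form disjoint open intervals, called *components*, and that $x\circ y=\max(x,y)$ unless $x$ and $y$ lie in the same component. Each component $(c,b)$ has a continuous strictly increasing generator $g:[c,b]\to[0,\infty]$ with $g(c)=0$ and
$$g(x\circ y)=\min\{g(x)+g(y),\,g(b)\}.\tag{6.2}$$

**Theorem 6.1.** *A continuous operator on an interval is reducible if and only if it is max-affine. In that case $\mathrm{SSP}(\circ,\mathbb F)$ is solvable in polynomial time for every real number field $\mathbb F\supset\mathbb F_0$.*

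*Proof.* The maximum is clearly reducible. Under (6.1), put $\alpha(\lambda)=1+\beta(\lambda-c)$. For $\lambda\ge c$ we have $d_\lambda(z)=\alpha(\lambda)(z-c)_+$, and $\alpha$ is multiplicative on the elements at least $c$.

If $y\le c$, then $x\circ y^2=x\circ y$. If $y>c$, then $\alpha(x\circ y^2)=\alpha(x\circ y)\alpha(y)$, and $\alpha(y)=0$ implies $\alpha(x\circ y)=0$. In both cases $x\circ y\sim x\circ y^2$. So max-affine operators are reducible. They are piecewise rational, and Theorem 4.1 applies.

Conversely, let $\circ$ be reducible with exponent $N$. If there is no component, $\circ$ is the maximum. Otherwise take a component $(c,b)$. If $\lambda,\mu\in(c,b)$ and $g(\lambda)/g(\mu)$ is rational, then $\lambda$ and $\mu$ are powers of one element, with exponents at least $N$. Hence $\lambda\sim\mu$.

Fix $z_0\in(c,b)$. For each $z\in B$, the function $\lambda\mapsto d_\lambda(z)/d_\lambda(z_0)$ is continuous on $[c,b)$ and constant on a dense subset. So it is constant. Since $d_c(z)=(z-c)_+$, there is a function $\alpha$ such that
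$$\lambda\circ z=\lambda+\alpha(\lambda)(z-c)_+\qquad(c\le\lambda<b,\ z\in B).$$
If $b<\sup B$, this gives $z-\lambda=\alpha(\lambda)(z-c)$ for an interval of values $z\ge b$, which is impossible for $\lambda>c$. Thus $b=\sup B$, and there is only one component.

By (6.2) the operator is commutative. It follows that $(\alpha(\lambda)-1)/(\lambda-c)$ is a constant $\beta$ on $(c,b)$. This gives (6.1). □

**Theorem 6.2.** *If a continuous operator on an interval is not max-affine, then $\mathrm{SSP}(\circ,\mathbb F)$ is EXPTIME-hard for every real number field $\mathbb F\supset\mathbb F_0$. In particular, it has no polynomial time algorithm.*

*Proof.* By Theorem 6.1 and Lemma 3.3 there is a slow germ. So there is $(\lambda,t)\in\Omega$ with $\lambda$ in an open interval $J$ of pairwise inequivalent points. By (C1), $\lambda$ and $t$ lie in one component $(c,b)$. Strict monotonicity near $(\lambda,t)$ gives $\lambda\circ t<b$. Hence $g(\mu)=g(\mu\circ y)-g(y)$ near $(\lambda,t)$.

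Integrate this identity in $y$ against a smooth bump function of integral one supported near $t$, and substitute $w=\mu\circ y$ in the first term. This shows that $g$ is smooth near $\lambda$. As $g$ is strictly increasing, $g'>0$ on some subinterval of $J$.

There are no jump points, so by Lemma 5.3 this subinterval contains a rational corner point $\lambda^*$. Fix it, together with a final state satisfying (5.1) with costs in $\mathbb F_0$. Constants denoted by $C$ or hidden in $O(\cdot)$ now depend only on the operator.

For small $r>0$, let $y(r)\in(c,b)$ be the unique solution of $\lambda^*\circ y=\lambda^*+r$. This function is semialgebraic and strictly increasing, and
$$g(y(r))=g'(\lambda^*)r+O(r^2).$$

Take a geometric model from Lemma 5.2, with largest weight $w_{\max}$, and a small rational $\eta>0$. Replace weight $0$ by cost $e$. Replace each weight $w\ge1$ by a rational cost between $y(\eta w)$ and $y(\eta w+\eta^2)$, found by (E). Add an initial step of cost $\lambda^*-\eta R$, and end with the final state.

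Put $X=\eta(R+W)$. If $X$ is below a small constant, (6.2) shows that the accumulated cost on reaching the final state is
$$\Lambda=\lambda^*+\eta(W-R)+O(X^2).$$
For arbitrary $X$, (6.2) gives $\Lambda\le\lambda^*\circ t^{\lceil CX\rceil}$. By Lemma 3.1, both $|\Lambda|$ and the possible final costs are then at most $C\exp(CX)$ in modulus. Combining the two ranges of $X$ with (5.1), we obtain on every path
$$\bigl|\Phi(\Lambda)-\Phi_0-\Phi_1\eta(W-R)+\Gamma\eta(W-R)_+\bigr|\le CX^2\exp(CX).$$

We have $W\le w_{\max}\tau$, and $\tau$ is a polynomially bounded constant plus a geometric variable of parameter $\varepsilon$. So, for all $\eta$ below a computable bound $2^{-\mathrm{poly}}$, the expectation of the right side is at most $2^{\mathrm{poly}}\eta^2$, uniformly over policies. Rounding $p_1,p_2$ within $\eta^2$ changes the value by $O(\eta^2)$.

Thus (5.3) holds with an error of at most $2^{\mathrm{poly}}\eta^2$, and the threshold is chosen as in Theorem 5.1. The last assertion follows from the time hierarchy theorem. □

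## 7. Examples

**Example 7.1.** The seven families of [20], with algebraic parameters, are classified as follows. The additive family contains two different cases.

| Criterion | $x\circ y$ | $B$ | Complexity |
|---|---|---|---|
| additive | $x+y-L$ | $[L,\infty)$ | polynomial |
| truncated additive | $\min(x+y-L,M)$ | $[L,M]$ | EXPTIME-hard |
| multiplicative | $Lxy$ | $[1/L,\infty)$ | polynomial |
| maximum | $\max(x,y)$ | $[L,M]$ | polynomial |
| multiplicative-additive | $x+y-Lxy$ | $[0,1/L]$ | polynomial |
| fractional | $(x+y)/(1+Lxy)$ | $[0,1/\sqrt L]$ | EXPTIME-hard |
| drastic | $M$ if $x,y>L$, otherwise $\max(x,y)$ | $[L,M]$ | polynomial |
| Hamacher | $(x+y-2xy)/(1-xy)$ | $[0,1)$ | EXPTIME-hard |

The drastic operator is piecewise rational and satisfies $y^2=y^3$, so Theorem 4.1 applies. The other rows follow from Theorems 6.1 and 6.2. The Euclidean criterion $\sqrt{x^2+y^2}$ on $[0,\infty)$ is also EXPTIME-hard.

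**Example 7.2.** Two tractable operators can combine into an intractable one. On $[0,2]$, let $x\circ y=x+y-xy$ for $x,y\le1$, and let $x\circ y=\max(x,y)$ otherwise. This operator is continuous and not max-affine, so it is EXPTIME-hard. With the maximum at the bottom instead, as in (6.1), the problem is polynomial.

**Example 7.3.** Without continuity there are many more tractable operators.

- For an integer $N\ge2$, the operator $\min(x+y,N)$ on $\{0\}\cup[1,N]$ is reducible, although it is not reducible on $[0,N]$.
- On $\{0\}\cup[1,2]\cup[3,6]\cup\{7\}$ with unit $0$, put $x\circ y=2x+y$ for $x,y\in[1,2]$, and let every other product of nonzero elements be $7$. This operator is reducible and not commutative.

In contrast, on $[0,1/2]\cup\{1\}$ let $x\circ y=x+y-xy$ if this number is at most $1/2$, and let $x\circ y=1$ otherwise. For $0<\lambda<1/2$, the position of the jump of $d_\lambda$ determines $\lambda$. Powers of a small cost are therefore inequivalent for arbitrarily many steps, and Theorem 5.1 applies.

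**Example 7.4.** Take (6.1) on $[0,\infty)$ with $c=2$ and $\beta=0$. Let state 3 be the target, and let
$$p^a(2,0|1)=p^a(2,2|1)=\tfrac12\quad(a\in A),\qquad p^{a_1}(3,2|2)=1,$$
$$p^{a_2}(2,3|2)=\tfrac14,\qquad p^{a_2}(3,0|2)=\tfrac34.$$
The accumulated cost takes infinitely many values, but they form only the two classes of $0$ and $2$. The reduced equations give
$$G(2,2)=\min\{0,\tfrac14(1+G(2,2))\}=0,\qquad G(2,0)=\min\{2,\tfrac14(3+G(2,2))\}=\tfrac34.$$
Hence $F^*(1,0)=11/8$, attained with two memory states. The policies which always use $a_1$ or always use $a_2$ have values $2$ and $19/12$.
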